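# The Worst-Case Cost of Privacy for Multi-Encoder Models with Public Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-encoder model predicts with the inner product of a private user embedding and the embedding of an item from a public catalog. We ask how many examples are needed to train the item encoder with $(\epsilon,\delta)$-differential privacy, when the user embeddings are given and the encoder class is arbitrary. Suppose that there are $m$ items, embeddings lie in the unit ball of $\mathbb R^d$, the loss is convex and Lipschitz, and $r\le m$ examples bring the Rademacher complexity of the class down to a small constant. We give improper learners that reach a small constant excess risk with

$$\tilde O\big(\min\{r\sqrt d,\ \sqrt{rm}\}/\epsilon\big)$$

examples. The first bound protects the embeddings of only $r$ privately selected items. This selection step is not computationally efficient.

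We also construct classes that require this many examples, up to logarithmic factors, even if items and labels are made public. The lower bound holds for the absolute and quadratic losses when $d$ exceeds an absolute constant, $r$ is at least logarithmic in $\min\{m,d\}$, and $\delta\le\epsilon/\min\{m,d\}$. In particular, the dimension independence of private linear models does not extend to general encoders.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a model reveals about its training data, and it usually increases the amount of data required. In recommendation and advertising, much of the model's input is not secret: the catalog of items and their features is known to everyone. What must be hidden is the users, their responses, and the items they interacted with.

Krichene et al. (2023) formalized this setting for multi-encoder models. Their algorithms add noise to a pair of sufficient statistics for each of the $m$ items. For a linear item encoder with output dimension $d$ and the quadratic loss, they proved an error bound proportional to $\sqrt{md}$. They identified the growth with $m$ as a limitation, and asked for a systematic way to share information between related items. Their utility analysis does not cover nonlinear encoders and gives no lower bound.

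We study the general question behind that work: if an encoder class can be learned from $r$ examples without privacy, how many examples does it need with privacy? We measure $r$ by Rademacher complexity, and answer the question in the worst case over classes, at constant accuracy and up to logarithmic factors.

### 1.1 Contributions

The following bounds are for constant accuracy and $r\le m$.

1. **Upper bounds for every encoder class (Theorem 2).** For any convex Lipschitz loss, $O\big(r(\sqrt{d\log(2/\delta)}+\log m)/\epsilon\big)$ examples suffice. The algorithm privately selects $r$ *anchor items*, releases their noisy embeddings, and fits an ensemble of encoders to them. A second algorithm needs $O\big(\sqrt{rm\log(2/\delta)}/\epsilon\big)$ examples in every dimension. Neither assumes anything about how the encoder depends on its parameters or features.

2. **A matching lower bound (Theorem 3).** For the absolute and quadratic losses, with $d$ and $r$ not too small and $\delta\le\epsilon/\min\{m,d\}$, some classes need $\tilde\Omega(\min\{r\sqrt d,\sqrt{rm}\}/\epsilon)$ examples. This holds for arbitrary output predictors, and even if only the user embeddings are protected. For $\delta=0$, the same classes need $\tilde\Omega(\min\{rd,m\}/\epsilon)$ examples.

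3. **The cost of hiding the item.** In our first bound, protecting which item occurs in each example adds only the term $r\log m/\epsilon$. Corollary 2 shows that growth of order $\sqrt{\log m}/\log\log m$ can be necessary.

### 1.2 Related Work

**Learning with public features.** For unit-norm features and a parameter set of Frobenius diameter $|\Theta|$, one may take $r=O(|\Theta|^2)$. The empirical-risk bound of Krichene et al. then reads $\tilde O(\sqrt{rmd}/\epsilon)$. In the semi-sensitive model of Chua et al. (2024), the public part of each example is revealed. Ghazi et al. (2024) obtain nearly tight rates in that model for losses convex in the parameters and a finite sensitive domain. Ullah et al. (2024) treat general classes, but need unlabeled public examples, which here would include user embeddings.

**Dimension-independent bounds.** Generalized linear models can be learned privately with no dependence on dimension (Jain and Thakurta, 2014; Song et al., 2021; Arora et al., 2022). For the linear encoders above, these results already give $\tilde O(r/\epsilon)$. For an arbitrary class, they apply by treating all $m$ embeddings as free parameters, which costs $\tilde O(m/\epsilon)$. The other general method is the exponential mechanism over a cover. It is purely private, so Theorem 3(b) applies to it. In the worst case, our bound improves on the better of these two methods by a factor of about $\sqrt{\min\{d,m/r\}}$.

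**Private learning of general classes.** For total binary classes, Moran and Yan (2026) give a bound nearly linear in the Littlestone dimension. Dharangutte and Sanyal (2026) and Yu et al. (2026) characterize the sample complexity of such classes. These results do not cover real-valued classes, for which Golowich (2021) needs a growth condition. Online learnability does not suffice even for partial binary classes (Moran, Shlimovich and Yan, 2026). Unbounded gaps between private and non-private learning are well known (Alon et al., 2019). Our lower bound gives the size of the gap when each item, taken alone, poses a unit-norm linear problem.

**Techniques.** Our algorithms build on subsample-and-aggregate (Nissim et al., 2007), stability from regularization (Bousquet and Elisseeff, 2002; Chaudhuri et al., 2011), teacher–student training (Papernot et al., 2017), and the selection of a small sample by the exponential mechanism (Blum et al., 2008).

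The hard class is modeled on hidden matching problems (Gavinsky et al., 2007; Verbin and Yu, 2011). The link between communication and pure privacy is due to Feldman and Xiao (2014). Lemma 3 is a "bounded independence plus noise" estimate (Haramaty et al., 2018), proved with the decomposition of Forbes and Kelley (2018). Lemma 4 combines fingerprinting in its score form (Bun et al., 2014; Cai et al., 2023) with Gaussian isoperimetry. Hopkins et al. (2024) used isoperimetry for related lower bounds on replicability.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\odot$ for the coordinatewise product. Logarithms are natural unless marked. Throughout, $0<\epsilon\le1$ and $0\le\delta<1$. For $\delta>0$ we put $\Lambda=\log(2/\delta)$. A tilde hides powers of $\log m$ and $\Lambda$.

## 2 Problem Formulation

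### 2.1 Privacy with a Public Catalog

The feature vectors $x^{\rm pub}_1,\dots,x^{\rm pub}_m$ are public. An example is a triple $(u,y,j)\in\mathbb B\times[-1,1]\times[m]$, consisting of the output of the private encoder, a label, and an item. As in the analysis of Krichene et al., the private encoder is frozen. The data set $\mathcal D$ contains $n$ examples. We treat $n$ as public and define neighbors by replacement.

**Definition 1.** An algorithm $\mathcal A$ is *fully $(\epsilon,\delta)$-private* if

$$\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$$

for all events $O$ and all $\mathcal D,\mathcal D'$ that differ in one example. It is *embedding-private* if this is required only when $\mathcal D$ and $\mathcal D'$ differ in one vector $u_i$.

Full privacy hides the item index, as Krichene et al. require. Embedding privacy allows all items and labels to be published. Our main upper bounds use the stronger notion and our main lower bound uses the weaker one.

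### 2.2 Encoder Classes and Their Complexity

On the catalog, an encoder is a table $v=(v_1,\dots,v_m)$ with $v_j=v(x_j^{\rm pub})$. Its prediction on $(u,j)$ is $\langle u,v_j\rangle$. An encoder class is any nonempty set $\mathcal V\subseteq\mathbb B^m$.

Let $\mathcal K$ be the closed convex hull of $\mathcal V$. Its elements are ensembles of encoders and their limits. Each is still a single table, so it is no more expensive to serve than one encoder.

Examples are drawn independently from an unknown distribution $P$. The risk is

$$\mathcal L(v)=\mathbb E_P\,\ell(\langle u,v_j\rangle,y),$$

and $\mathcal L_S$ denotes the average loss on a sample $S$. The risk of an arbitrary predictor $f(u,j)$ is defined in the same way. Excess risk is measured against $\inf_{\mathcal V}\mathcal L$.

With $\xi_i$ independent uniform signs, the Rademacher complexity of the class is

$$\mathfrak R_r(\mathcal V)=\sup_{(u_i,j_i)_{i\le r}}\ \mathbb E_\xi\sup_{v\in\mathcal V}\frac1r\sum_{i=1}^r\xi_i\langle u_i,v_{j_i}\rangle .$$

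**Assumption 1.** The loss $\ell$ is continuous, and each $\ell(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$. The accuracy $\alpha\in(0,1]$ and the integer $r\ge1$ satisfy $\mathfrak R_r(\mathcal V)\le\alpha$.

Under this assumption, non-private empirical risk minimization on $r$ examples has expected excess risk at most $2\alpha$. Every class satisfies $\mathfrak R_r\le\sqrt{m/r}$, so at constant accuracy only $r=O(m)$ is of interest.

The *absolute loss* is $|t-y|$. The *quadratic loss* is $(t-y)^2/4$ for $|t|\le1$, continued along its tangents outside that interval. Both satisfy the assumption, and clipping predictions to $[-1,1]$ increases neither.

## 3 Private Training of an Arbitrary Encoder

Assumption 1 is in force throughout this section, and $n\ge r$. Proofs are in Appendix A.

### 3.1 Stable Embeddings and Anchor Items

For a list $J$ of items, with repetitions counted, define the seminorm

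$$\|v\|_J^2=\frac1{|J|}\sum_{j\in J}\|v_j\|^2 .$$

Put $k=\lfloor n/r\rfloor$ and split the first $kr$ examples into batches $S_1,\dots,S_k$ of size $r$. Breaking ties lexicographically, let

$$v^{(t)}\in\arg\min_{v\in\mathcal K}\ \mathcal L_{S_t}(v)+\alpha\|v\|_J^2,\qquad \bar v^J=\frac1k\sum_{t=1}^kv^{(t)}. \tag{1}$$

**Proposition 1.**

(a) For fixed $J$, replacing one example moves $\bar v^J$ by at most $\frac1k\sqrt{2/(\alpha r)}$ in $\|\cdot\|_J$.

(b) Even if $J$ depends on the data, $\mathbb E\mathcal L(\bar v^J)\le\min_{\mathcal K}\mathcal L+3\alpha$.

At constant accuracy, averaging alone gives sensitivity $O(r/n)$, and regularization alone gives $O(1/\sqrt n)$. Together they give $O(\sqrt r/n)$, which is what we need to match the lower bound.

Next we look for a short list of items whose embeddings control the loss on all items. Define

$$\operatorname{gap}_{\mathcal D}(J)=\sup_{v,v'\in\mathcal K}\big\{\mathcal L_{\mathcal D}(v)-\mathcal L_{\mathcal D}(v')-\|v-v'\|_J\big\}. \tag{2}$$

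**Proposition 2.** Replacing one example changes $\operatorname{gap}_{\mathcal D}(J)$ by at most $4/n$. For every data set, some $J\in[m]^r$ has $\operatorname{gap}_{\mathcal D}(J)\le4\alpha$.

No metric on the features is involved. Two tables that agree on the anchors may differ greatly elsewhere, but their losses on the data are close.

### 3.2 Embedding Perturbation Algorithms

Both algorithms use the noise scale

$$\sigma_J=\frac4{k\epsilon}\sqrt{\frac{|J|\Lambda}{\alpha r}}.$$

> **Algorithm 1: Perturb all items**
> 1. Set $J=(1,\dots,m)$ and compute $\bar v^J$.
> 2. Return the table $\hat v_j=\bar v^J_j+\sigma_JG_j$, where the $G_j\sim\mathcal N(0,I_d)$ are independent.

> **Algorithm 2: Perturb anchor items**
> 1. Draw $J=(J_1,\dots,J_r)\in[m]^r$ with probability proportional to $\exp(-\epsilon n\operatorname{gap}_{\mathcal D}(J)/16)$.
> 2. Compute $\bar v^J$. Set $Y_t=\bar v^J_{J_t}+\sigma_JG_t$ for $t\in[r]$, where the $G_t\sim\mathcal N(0,I_d)$ are independent.
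> 3. Return the lexicographically first $\hat v\in\arg\min_{v\in\mathcal K}\sum_t\|v_{J_t}-Y_t\|^2$.

Algorithm 1 does not project its output. Its noise vectors may be long, but their inner product with a fixed user embedding is small in every dimension. Algorithm 2 needs short noise vectors, which costs a factor $\sqrt d$, but it uses only $r$ of them.

### 3.3 Privacy and Utility Guarantees

**Theorem 1 (Privacy).** For $\delta>0$, Algorithms 1 and 2 are fully $(\epsilon,\delta)$-private.

**Theorem 2 (Utility).** Let $\delta>0$ and $\mathcal L^*=\min_{\mathcal K}\mathcal L$. Under Assumption 1, the following hold for every $P$.

(a) Algorithm 1 satisfies $\mathbb E\mathcal L(\hat v)\le\mathcal L^*+4\alpha$ whenever

$$n\ge r+\frac{4\sqrt{rm\Lambda}}{\alpha^{3/2}\epsilon}.$$

(b) Algorithm 2 satisfies $\mathbb E\mathcal L(\hat v)\le\mathcal L^*+13\alpha$ whenever

$$n\ge r+\frac{4r\sqrt{d\Lambda}}{\alpha^{3/2}\epsilon}+\frac{16\,r\log m}{\alpha\epsilon}.$$

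(c) Suppose step 1 of Algorithm 2 is replaced by taking $J$ to be the items of $r$ independent draws from $P$. Then (b) holds without the $\log m$ term. If these items come from a separate public sample, the algorithm is fully private. If they come from $S_1$, it protects each pair $(u_i,y_i)$ but not the item indices.

### 3.4 Other Considerations

**Computation.** Algorithm 1 and the variant in Theorem 2(c) solve at most $k+1$ convex programs over $\mathcal K$. We do not have an efficient implementation of the private anchor selection.

**User-level privacy.** Suppose users are i.i.d. and each holds one or more examples. Keeping one random example per user gives Theorems 1 and 2 at the user level. Here $n$ is the number of users, and the risk weights users equally.

**Choosing the private encoder.** Suppose the private encoder belongs to a finite family $\mathcal U$. On a separate sample $S$ with $|S|\ge r$, score each candidate by $\min_{\mathcal K}\mathcal L_S-\mathcal L_S(0)$, computed with that candidate's embeddings. This score has sensitivity $2/|S|$, and by (F1) in Appendix A its mean is within $2\alpha$ of its population value. McDiarmid's inequality and the exponential mechanism therefore select a candidate with expected suboptimality $O(\alpha)$ from $r+O\big((\alpha^{-2}+(\alpha\epsilon)^{-1})\log|\mathcal U|\big)$ additional examples.

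## 4 Lower Bounds

### 4.1 Optimality of the Two Algorithms

**Theorem 3 (Lower bound).** There are absolute constants $c,C,d_0>0$ such that the following holds. Let $0<\alpha\le1/10$, $d\ge d_0$, $\mu=\min\{m,d\}$, and

$$C\alpha^{-4}\log(2\mu)\le r\le m.$$

Then there is a class $\mathcal V\subseteq\mathbb B^m$ with $\mathfrak R_r(\mathcal V)\le\alpha$ and the following property. For the absolute or quadratic loss, consider any $(\epsilon,\delta)$ embedding-private algorithm whose expected excess risk is below $1/125$ for every $P$. It may output arbitrary predictors.

(a) If $\delta\le\epsilon/\mu$, then

$$n\ge\frac{c\,\alpha^4\min\{r\sqrt d,\sqrt{rm}\}}{\epsilon\log^2\mu}.$$

(b) If $\delta=0$, then

$$n\ge\frac{c\,\alpha^4\min\{rd,m\}}{\epsilon\log\mu}.$$

Since $13/2000<1/125$, Theorems 1–3 give our main conclusion.

**Corollary 1.** Fix $\alpha\le1/2000$ and the absolute or quadratic loss. Let the parameters be as in Theorem 3(a), with $\delta>0$. In the worst case over classes with $\mathfrak R_r\le\alpha$, the number of examples needed for expected excess risk $13\alpha$ is

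$$\tilde\Theta\big(\min\{r\sqrt d,\sqrt{rm}\}/\epsilon\big),$$

under both full privacy and embedding privacy.

### 4.2 The Hard Encoder Class

We start with $s$ items and embedding dimension $s$. Set

$$s\ge10^6,\qquad q=\lceil2\log_2(2s)\rceil,\qquad N=12sq.$$

The encoder has parameters $x\in\{\pm1\}^N$. The public features of item $j$ list sets $E_{j1},\dots,E_{js}\subset[N]$, each of size $q$. Its embedding is

$$v_j(x)=\frac{w_j(x)}{\sqrt s},\qquad w_j(x)=(w_{jl}(x))_{l\in[s]},\qquad w_{jl}(x)=\prod_{i\in E_{jl}}x_i .$$

**Lemma 1.** The sets $E_{jl}$ can be chosen so that:

(i) for uniform $x$, any $3s$ of the $s^2$ signs $w_{jl}(x)$ are independent and uniform;

(ii) there are unit vectors $\Phi(x)$ in a Euclidean space such that, for all $x,x'$,

$$\sum_{j=1}^s\big(\langle v_j(x),v_j(x')\rangle-\langle\Phi(x),\Phi(x')\rangle\big)^2\le40q .$$

Fix such sets. Let $\mathcal V_{s,b}$ consist of $b$ blocks of this form, each with its own $s$ items and its own parameters.

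Property (ii) says that most items assign nearly the same inner product to a given pair of parameters. This makes the class easy to learn without privacy.

**Lemma 2.** For all $r\ge1$, we have $\mathfrak R_r(\mathcal V_{s,b})\le(160\,qb/r)^{1/4}$.

Property (i) implies that any one predictor is useful for only an exponentially small fraction of the parameters. Let $\zeta\in\{\pm1\}^s$ have independent coordinates of mean $1/2$.

**Lemma 3.** Let $h_1,\dots,h_s:\{\pm1\}^s\to[-1,1]$ be odd, and put $g_j(w)=\mathbb E_\zeta h_j(w\odot\zeta)$. For uniform $x$,

$$\Pr\Big[\frac1s\sum_{j=1}^sg_j(w_j(x))\ge\frac12\Big]\le2e^{-s/16}.$$

A successful learner therefore locates the parameters in a very small set. This set can have any shape, so a lower bound for mean estimation does not apply directly. The next lemma handles arbitrary sets. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$.

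**Lemma 4.** Let $0<\tau<1$ and $I\ge1$. Let $\theta,Z_1,\dots,Z_t\sim\gamma$ be independent, and put $X_i=\sqrt{1-\tau^2}\,\theta+\tau Z_i$. Let $M=M(X_1,\dots,X_t)$ have finite range and be $(\epsilon,\delta)$-DP under replacement of one $X_i$. For each output $o$, let $A_o$ be a Borel set with $\gamma(A_o)\le e^{-2I}$. Then, for an absolute constant $C_0$,

$$\Pr[\theta\in A_M]\le e^{-I}+\frac{C_0\,t\,(\epsilon+2\delta\sqrt N)}{\tau\sqrt I}.$$

Lemmas 3 and 4 give the following bound, from which Theorem 3 follows by choosing $s$ and $b$.

**Proposition 3.** Take the absolute or quadratic loss. Suppose an embedding-private algorithm for $\mathcal V_{s,b}$ has expected excess risk below $1/125$ on all distributions with $u\in\{\pm s^{-1/2}\}^s$. For an absolute constant $c_1>0$:

- if $\delta\le\epsilon/s$, then $n\ge c_1b\sqrt s/(q\epsilon)$;
- if $\delta=0$, then $n\ge bs/(320\epsilon)$.

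### 4.3 The Cost of Hiding the Item

Moving the user embedding into the item index shows that the last term of Theorem 2(b) cannot be dropped.

**Corollary 2.** Fix $\alpha\in(0,1]$ and the absolute or quadratic loss. For all large $m$, there is a class with $d=1$ and $\mathfrak R_r\le\alpha$ for some $r=O(\log\log m)$, with the following property. Every fully private algorithm with $\delta\le\epsilon/\log_2m$ and expected excess risk below $1/125$ needs

$$n=\Omega\Big(\frac{\sqrt{\log m}}{\epsilon\log\log m}\Big).$$

## 5 Discussion

The number of protected statistics need not grow with the catalog. Under Assumption 1, it suffices to protect the embeddings of $r$ items, where $r$ is the non-private sample size. In the range of Corollary 1, privacy multiplies that sample size by about $\sqrt{\min\{d,m/r\}}/\epsilon$ in the worst case. The size of the encoder matters only through $r$ and its output dimension.

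These results have three limitations. The upper and lower bounds differ by powers of $1/\alpha$. Optimality is in the worst case over classes, and some classes, including norm-bounded linear encoders, are easier. Private anchor selection takes exponential time as stated. An efficient way to select anchors, and the sharp dependence on accuracy, remain open.

## Appendix A: Proofs of the Upper Bounds

We use three standard facts.

**(F1) Uniform convergence.** For any distribution and an i.i.d. sample $S$ of size at least $r$, both $\mathbb E\sup_{\mathcal K}(\mathcal L-\mathcal L_S)$ and $\mathbb E\sup_{\mathcal K}(\mathcal L_S-\mathcal L)$ are at most $2\alpha$.

This is symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Chapter 26), together with two observations. Passing to the closed convex hull does not change $\mathfrak R_r$. Also $\mathfrak R_{r+1}\le\mathfrak R_r$, since an average is the mean of its leave-one-out averages. Write $\operatorname{dev}(S)$ for the sum of the two suprema, so that $\mathbb E\operatorname{dev}(S)\le4\alpha$.

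**(F2) Gaussian mechanism** (Dwork and Roth, 2014, Theorem A.1). Suppose a vector has Euclidean sensitivity $\Delta$ and $\epsilon'<1$. Adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\Lambda}/\epsilon'$ to each coordinate is $(\epsilon',\delta)$-DP.

**(F3) Exponential mechanism** (McSherry and Talwar, 2007). Let $f$ be a score of sensitivity $\Delta$ on a finite set $\mathcal J$. Sampling with probability proportional to $e^{-\epsilon'f/(2\Delta)}$ is $\epsilon'$-DP, and

$$\mathbb Ef\le\min f+\frac{2\Delta}{\epsilon'}\log|\mathcal J|.$$

The inequality holds because this distribution minimizes $\mathbb Ef$ minus $2\Delta/\epsilon'$ times the entropy.

### A.1 Proof of Proposition 1

(a) At most one batch changes. Let $F,F'$ be its objectives in (1) before and after the change, with minimizers $v,v'$. For $0<\lambda<1$, convexity of $\mathcal K$ and of the loss gives

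$$F(v)\le F((1-\lambda)v+\lambda v')\le(1-\lambda)F(v)+\lambda F(v')-\alpha\lambda(1-\lambda)\|v-v'\|_J^2.$$

Rearranging and letting $\lambda\to0$ yields $F(v')-F(v)\ge\alpha\|v-v'\|_J^2$. In the same way, $F'(v)-F'(v')\ge\alpha\|v-v'\|_J^2$.

Add these two inequalities. The regularizers and the shared examples cancel. Each of the two remaining examples contributes at most $2/r$, because predictions lie in $[-1,1]$. Hence $\|v-v'\|_J^2\le2/(\alpha r)$. Averaging over batches divides the distance by $k$.

(b) Let $v^*$ minimize $\mathcal L$ on $\mathcal K$. Since $\|v^*\|_J\le1$, we have $\mathcal L_{S_t}(v^{(t)})\le\mathcal L_{S_t}(v^*)+\alpha$. Thus

$$\mathcal L(v^{(t)})\le\mathcal L_{S_t}(v^*)+\alpha+\sup_{\mathcal K}(\mathcal L-\mathcal L_{S_t}).$$

The right side does not depend on $J$, and by (F1) its mean is at most $\mathcal L(v^*)+3\alpha$. Convexity of $\mathcal L$ finishes the proof. ∎

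### A.2 Proof of Proposition 2

For fixed $v,v'$, the loss difference on one example lies in $[-2,2]$. A replacement therefore changes each expression inside the supremum in (2), and hence the supremum, by at most $4/n$.

If $J$ lists the items of a sample $S$ of size $r$, the Lipschitz property and Cauchy–Schwarz give

$$\mathcal L_S(v)-\mathcal L_S(v')\le\frac1r\sum_{j\in J}\|v_j-v'_j\|\le\|v-v'\|_J. \tag{3}$$

Draw $S$ uniformly with replacement from $\mathcal D$. By (3),

$$\operatorname{gap}_{\mathcal D}(J)\le\sup_{\mathcal K}(\mathcal L_{\mathcal D}-\mathcal L_S)+\sup_{\mathcal K}(\mathcal L_S-\mathcal L_{\mathcal D}).$$

By (F1) for the empirical distribution of $\mathcal D$, the right side has mean at most $4\alpha$. So some $J$ has gap at most $4\alpha$. ∎

### A.3 Proof of Theorem 1

Fix $J$. By Proposition 1(a), the vector $(\bar v^J_j)_{j\in J}$ has Euclidean sensitivity at most $\frac1k\sqrt{2|J|/(\alpha r)}$. By (F2), noise of scale $\sigma_J$ makes its release $(\epsilon/2,\delta)$-DP. This covers Algorithm 1.

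In Algorithm 2, step 1 is $\epsilon/2$-DP by Proposition 2 and (F3). Adaptive composition with step 2 gives $(\epsilon,\delta)$-DP, and step 3 is post-processing. ∎

### A.4 Proof of Theorem 2

(a) Since $k\ge n/r-1$, the condition on $n$ gives $\sigma_J\le\alpha$. For a fresh example, $\mathbb E|\langle u,\sigma_JG_j\rangle|\le\sigma_J$. The Lipschitz property and Proposition 1(b) then bound the excess risk by $3\alpha+\alpha$.

(b) Here the condition on $n$ gives $\sigma_J\sqrt d\le\alpha$. Step 3 projects $(Y_t)_t$ onto the compact convex set $\{(v_{J_t})_t:v\in\mathcal K\}$, which contains $(\bar v^J_{J_t})_t$. Projection is nonexpansive, so

$$\mathbb E\|\hat v-\bar v^J\|_J\le\sigma_J\,\mathbb E\Big(\frac1r\sum_t\|G_t\|^2\Big)^{1/2}\le\sigma_J\sqrt d\le\alpha .$$

Proposition 2 and (F3) give

$$\mathbb E\operatorname{gap}_{\mathcal D}(J)\le4\alpha+\frac{16r\log m}{\epsilon n}\le5\alpha.$$

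Both $\hat v$ and $\bar v^J$ lie in $\mathcal K$, so

$$\mathcal L(\hat v)-\mathcal L(\bar v^J)\le\operatorname{dev}(\mathcal D)+\operatorname{gap}_{\mathcal D}(J)+\|\hat v-\bar v^J\|_J .$$

The right side has mean at most $4\alpha+5\alpha+\alpha$. Proposition 1(b) adds $3\alpha$.

(c) Let $S$ be the sample whose items form $J$. By (3),

$$\mathcal L(\hat v)-\mathcal L(\bar v^J)\le\operatorname{dev}(S)+\|\hat v-\bar v^J\|_J.$$

The expected excess risk is thus at most $4\alpha+\alpha+3\alpha$. In both privacy settings of (c), neighboring data sets have the same $J$, so the first paragraph of A.3 applies. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

Divide $[N]$ into $q$ groups of size $12s$. Form each $E_{jl}$ by picking one uniform element from each group, with all picks independent. We show that each property fails with probability at most $1/3$.

(i) It suffices that every nonempty product of at most $3s$ distinct signs $w_{jl}(x)$ has mean zero. This holds unless the corresponding sets cover every element of $[N]$ an even number of times.

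Fix $t\le3s$ of the sets. In one group, an even cover requires the $t$ picks to be matched into equal pairs. There are at most $t^{t/2}$ perfect matchings, so this has probability at most $(t/(12s))^{t/2}\le2^{-t}$. The groups are independent and $2^q\ge4s^2$. The total failure probability is therefore at most

$$\sum_{t\ge1}s^{2t}2^{-tq}\le\sum_{t\ge1}4^{-t}=\frac13.$$

(ii) Let $\Phi(x)$ list all $(12s)^q$ products with one factor from each group, scaled to unit length. Fix $x,x'$ and put

$$\Delta_j(x,x')=\langle v_j(x),v_j(x')\rangle-\langle\Phi(x),\Phi(x')\rangle.$$

The $\Delta_j$ are independent, and each is a centered average of $s$ independent signs. Hoeffding's lemma gives $\mathbb Ee^{\lambda\Delta_j}\le e^{\lambda^2/(2s)}$. With $G$ an independent standard normal variable,

$$\mathbb Ee^{s\Delta_j^2/4}=\mathbb Ee^{\sqrt{s/2}\,G\Delta_j}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$

Hence $\Pr[\sum_j\Delta_j^2>40q]\le2^{s/2}e^{-10sq}$. The $\Delta_j$ depend on $(x,x')$ only through $x\odot x'$, which takes $2^{12sq}$ values. A union bound gives failure probability at most $2^{12sq+s/2}e^{-10sq}<1/3$. ∎

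### B.2 Proof of Lemma 2

Consider $t\ge1$ points $(u_i,j_i)$ in one block. Let $x_\xi$ maximize $\sum_i\xi_i\langle u_i,v_{j_i}(x)\rangle$, and put $z_i=\mathbb E[\xi_iv_{j_i}(x_\xi)]$. The expected maximum is

$$\sum_i\langle u_i,z_i\rangle\le\Big(t\sum_i\|z_i\|^2\Big)^{1/2}.$$

Let $\xi'$ be an independent copy of $\xi$. Then

$$\begin{aligned}
\sum_i\|z_i\|^2&=\mathbb E\sum_i\xi_i\xi_i'\langle v_{j_i}(x_\xi),v_{j_i}(x_{\xi'})\rangle\\
&=\sum_i\big\|\mathbb E[\xi_i\Phi(x_\xi)]\big\|^2+\mathbb E\sum_j\Delta_j(x_\xi,x_{\xi'})\sum_{i:j_i=j}\xi_i\xi_i' .
\end{aligned}$$

The first term is at most 1 by Bessel's inequality. By Cauchy–Schwarz and Lemma 1(ii), the second is at most

$$\sqrt{40q}\,\Big(\mathbb E\sum_j\Big(\sum_{i:j_i=j}\xi_i\xi_i'\Big)^2\Big)^{1/2}=\sqrt{40qt}.$$

Thus $\sum_i\|z_i\|^2\le2\sqrt{40qt}$, and the expected maximum is at most $(160q)^{1/4}t^{3/4}$.

Now let block $a$ contain $t_a$ of the $r$ points. The blocks have separate parameters, so their maxima add. Concavity gives $\sum_at_a^{3/4}\le b^{1/4}r^{3/4}$. Dividing by $r$ proves the lemma. ∎

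### B.3 Proof of Lemma 3

We work with multilinear polynomials in the entries of a sign matrix $w\in\{\pm1\}^{s\times s}$ with rows $w_j$. Put

$$f_j=1+g_j(w_j)/4,\qquad F_j=\prod_{i\le j}f_i,\qquad F_0=1.$$

Let $T_j$ be the part of $F_j$ of degree at most $s$. Let $H_j$ collect the monomials of $F_j$ whose total degree exceeds $s$ and whose degree in the first $j-1$ rows is at most $s$. Different rows involve different variables, so $T_{j-1}f_j=T_j+H_j$. Telescoping gives

$$F_s=T_s+\sum_{j=1}^sH_j\prod_{i>j}f_i . \tag{4}$$

Take expectations with $w=w(x)$ and $x$ uniform. Each $g_j$ is odd, so $T_s$ has constant coefficient 1. Lemma 1(i) gives $\mathbb ET_s=1$.

A monomial of $H_j^2$ involves at most $2s$ variables from earlier rows and at most $s$ from row $j$. By Lemma 1(i) again, $\mathbb EH_j^2$ equals the sum of the squared coefficients of $H_j$.

A monomial of degree $p$ in $F_j$ has $2^{-p}$ times its coefficient in $\prod_{i\le j}(1+h_i(w_i)/4)$. That product is bounded by $(5/4)^j$. Parseval's identity therefore gives

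$$\mathbb E|H_j|\le(\mathbb EH_j^2)^{1/2}\le2^{-s}(5/4)^j .$$

Since $0<f_i\le5/4$, equation (4) yields $\mathbb EF_s\le1+s(5/8)^s\le2$.

Finally, $\log(1+z)\ge z-z^2$ for $|z|\le1/4$. On the event in the lemma, this gives $\log F_s\ge s/8-s/16=s/16$. Markov's inequality completes the proof. ∎

### B.4 Proof of Lemma 4

Let $p_o(\theta)=\Pr[M=o\mid\theta]$. This is a Gaussian smoothing of a bounded function, so it is smooth and Lipschitz. Differentiating the Gaussian density gives

$$\nabla p_o(\theta)=\frac{\sqrt{1-\tau^2}}\tau\,\mathbb E\Big[\mathbf 1\{M=o\}\sum_iZ_i\ \Big|\ \theta\Big].$$

**Step 1: privacy bounds the gradients.** Fix $\theta$, and choose unit vectors $e_o$ with $\langle e_o,\nabla p_o(\theta)\rangle=\|\nabla p_o(\theta)\|$. Then

$$\sum_o\|\nabla p_o(\theta)\|=\frac{\sqrt{1-\tau^2}}\tau\sum_i\mathbb E\langle e_M,Z_i\rangle.$$

Let $M'$ be the output when $Z_i$ is replaced by an independent copy. Put $W=\langle e_M,Z_i\rangle$ and $W'=\langle e_{M'},Z_i\rangle$. Since $M'$ is independent of $Z_i$, the variable $W'$ is standard normal.

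Condition on both inputs. The positive and negative parts of $o\mapsto\langle e_o,Z_i\rangle$ take values in $[0,\|Z_i\|]$. Integrating the DP inequality over their level sets, and then averaging over the inputs, gives

$$\mathbb EW_+\le e^\epsilon\,\mathbb EW'_++\delta\sqrt N,\qquad \mathbb EW_-\ge e^{-\epsilon}\,\mathbb EW'_--\delta\sqrt N.$$

Since $\epsilon\le1$, it follows that

$$\mathbb EW\le\frac{e^\epsilon-e^{-\epsilon}}{\sqrt{2\pi}}+2\delta\sqrt N\le\epsilon+2\delta\sqrt N.$$

Hence, for every $\theta$,

$$\sum_o\|\nabla p_o(\theta)\|\le t(\epsilon+2\delta\sqrt N)/\tau. \tag{5}$$

**Step 2: concentration on a small set forces large gradients.** The Gaussian isoperimetric inequality and the co-area inequality (see Ledoux, 1996) give, for smooth Lipschitz $p:\mathbb R^N\to[0,1]$,

$$\int\|\nabla p\|\,d\gamma\ge\int_0^1\mathcal I(\gamma\{p>\lambda\})\,d\lambda.$$

Here $\mathcal I\ge0$ is the Gaussian isoperimetric function. It satisfies $\mathcal I(z)\ge z\sqrt{\log(1/z)}/C_0$ for $0<z\le1/2$, with $C_0$ absolute.

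Let $U=\{p_o>\lambda\}$. If $\gamma(U)\le e^{-I}$, then $\gamma(U)\le C_0\mathcal I(\gamma(U))/\sqrt I$. Otherwise, $\gamma(A_o)\le e^{-2I}\le e^{-I}\gamma(U)$. In both cases,

$$\gamma(U\cap A_o)\le e^{-I}\gamma(U)+\frac{C_0}{\sqrt I}\,\mathcal I(\gamma(U)).$$

Integrating over $\lambda\in[0,1]$ gives

$$\int_{A_o}p_o\,d\gamma\le e^{-I}\int p_o\,d\gamma+\frac{C_0}{\sqrt I}\int\|\nabla p_o\|\,d\gamma.$$

Sum over $o$ and apply (5). ∎

### B.5 Proof of Proposition 3

**The distributions.** Let $\tau=1/(1000q)$ and draw $\theta_1,\dots,\theta_b\sim\gamma$ independently. To generate an example, independently draw a uniform block $a\in[b]$, a uniform index $j\in[s]$, a uniform sign $\beta$, a copy of $\zeta$, and $Z\sim\gamma$. The item is $(a,j)$, and

$$X=\sqrt{1-\tau^2}\,\theta_a+\tau Z,\qquad u=\frac{\beta\,w_j(\operatorname{sgn}X)\odot\zeta}{\sqrt s},\qquad y=\frac\beta2 .$$

Expectations below include the draw of $\theta_1,\dots,\theta_b$. It suffices to lower bound the excess risk on average over this draw.

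**A good encoder exists.** Use the parameters $\operatorname{sgn}\theta_a$ in block $a$, and let $f^*$ be the resulting prediction. Then

$$\beta f^*=\frac1s\sum_l\zeta_l\,w_{jl}(\operatorname{sgn}X)\,w_{jl}(\operatorname{sgn}\theta_a).$$

A coordinate of $X$ differs in sign from that of $\theta_a$ with probability $\arcsin(\tau)/\pi\le\tau/2$. So each $w_{jl}$ differs on the two sign vectors with probability at most $q\tau/2$. It follows that

$$\mathbb E|f^*-y|\le\mathbb E\Big|\frac1s\sum_l\zeta_l-\frac12\Big|+q\tau\le s^{-1/2}+q\tau\le0.002 .$$

Since $|f^*-y|\le3/2$, the quadratic risk is at most $0.00075$.

**A good predictor identifies small sets.** Let $\hat f$ be the learner's output. Clip it to $[-1/2,1/2]$, which increases neither loss. On a fresh example, we then have $|\hat f-y|=\frac12-\beta\hat f$. For each block $a$, define the odd functions

$$h_{a,j}(w)=\hat f\big(w/\sqrt s,(a,j)\big)-\hat f\big(-w/\sqrt s,(a,j)\big)\in[-1,1],$$

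and put

$$\Gamma_a(x)=\frac1s\sum_j\mathbb E_\zeta h_{a,j}(w_j(x)\odot\zeta),\qquad B_a=\{x:\Gamma_a(x)\ge1/2\}.$$

By Lemma 3, $B_a$ has density at most $2e^{-s/16}$ in $\{\pm1\}^N$, whatever $\hat f$ is. Averaging over $j$, $\beta$ and $\zeta$ gives

$$\mathbb E[2\beta\hat f\mid\hat f,a,X]=\Gamma_a(\operatorname{sgn}X)\le\tfrac12+\tfrac12\mathbf 1\{\operatorname{sgn}X\in B_a\}.$$

Let $\eta=\Pr[\operatorname{sgn}X\in B_a]$ for the fresh example. Then $\mathbb E|\hat f-y|\ge(1-\eta)/4$.

If $\eta\le1/4$, the absolute risk is at least $3/16$. By Jensen's inequality, the quadratic risk is at least $9/1024$. Each exceeds the corresponding risk of $f^*$ by more than $1/125$. It remains to show that $\eta\le1/4$ when $n$ is below the stated bounds.

Fix a block $a$. Condition on the block, index, sign and vector $\zeta$ of every training example, and on the parameters and training vectors $X_i$ of all other blocks. Let $t_a$ be the number of training examples in block $a$, so that $\mathbb Et_a=n/b$.

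Changing one vector $X_i$ changes only $u_i$. Hence $B_a$ is an $(\epsilon,\delta)$-DP function, with finite range, of the $t_a$ vectors $X_i$ in block $a$. Under the conditioning, these vectors and $\theta_a$ have the law required by Lemma 4.

**The case $\delta\le\epsilon/s$.** For a possible value $B$ of $B_a$, define

$$A_B=\Big\{\theta:\ \Pr_Z\big[\operatorname{sgn}(\sqrt{1-\tau^2}\,\theta+\tau Z)\in B\big]>1/8\Big\}.$$

For $\theta\sim\gamma$, the sign vector in this definition is uniform. Markov's inequality thus gives $\gamma(A_B)\le16e^{-s/16}\le e^{-s/20}$.

Apply Lemma 4 with $I=s/40$. Since $N\le s^2$, we have $\epsilon+2\delta\sqrt N\le3\epsilon$. Given $\theta_a$, the fresh vector $X$ is independent of $B_a$. Averaging over the conditioning and over $a$ gives

$$\eta\le\frac18+\Pr[\theta_a\in A_{B_a}]\le\frac18+e^{-s/40}+\frac{3000\sqrt{40}\,C_0\,q\epsilon n}{b\sqrt s}.$$

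For a small enough absolute $c_1$, this is at most $1/4$ whenever $n<c_1b\sqrt s/(q\epsilon)$.

**The case $\delta=0$.** By group privacy, the law of $B_a$ on any input is at most $e^{\epsilon t_a}$ times its law on one fixed input. The conditional probability that $\operatorname{sgn}X\in B_a$ is therefore at most $2e^{\epsilon t_a-s/16}$. Hence

$$\eta\le2e^{-s/32}+\Pr[\epsilon t_a>s/32]\le2e^{-s/32}+\frac{32\epsilon n}{bs}.$$

This is at most $1/4$ whenever $n<bs/(320\epsilon)$. ∎

### B.6 Proof of Theorem 3

Take $d_0=10^6$ and set

$$\bar q=\lceil2\log_2(2\mu)\rceil,\qquad b=\Big\lfloor\frac{\alpha^4r}{160\bar q}\Big\rfloor,\qquad s=\min\{d,\lfloor m/b\rfloor\}.$$

For $C$ large enough we have $b\ge1$, and so $b\ge\alpha^4r/(320\bar q)$. Also $m/b\ge r/b\ge160\alpha^{-4}>10^6$. Thus $10^6\le s\le\mu$ and $q\le\bar q$.

Let $\mathcal V$ be $\mathcal V_{s,b}$, padded with zero coordinates and with zero embeddings for the unused items. Lemma 2 gives $\mathfrak R_r(\mathcal V)\le\alpha$. Since $\epsilon/\mu\le\epsilon/s$, Proposition 3 applies. Finally,

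$$b\sqrt s\ge\min\{b\sqrt d,\sqrt{bm/2}\},\qquad bs\ge\min\{bd,m/2\}.$$

Substituting the lower bound on $b$ and using $\bar q=O(\log\mu)$ gives (a) and (b). ∎

### B.7 Proof of Corollary 2

Let $s$ be the largest integer with $s2^s\le m$. Then $s=\Theta(\log m)$ and $s\le\log_2m$. Use the pairs $(j,w)\in[s]\times\{\pm1\}^s$ as items, and give any remaining items zero embeddings. For each $v\in\mathcal V_{s,1}$, assign item $(j,w)$ the scalar embedding $\langle w,v_j\rangle/\sqrt s$.

A point $(u,(j,w))$ with $|u|\le1$ receives the same prediction as the point $(uw/\sqrt s,j)$ in the original class. The Rademacher complexity therefore does not increase, and Lemma 2 allows $r=O(\log s)=O(\log\log m)$.

Map each original example $(u,y,j)$ to $(1,y,(j,\operatorname{sgn}u))$. When $u\in\{\pm s^{-1/2}\}^s$, this preserves all predictions and losses. A fully private learner for the new class thus gives an embedding-private learner as in Proposition 3, with $b=1$ and $\delta\le\epsilon/s$. Hence $n\ge c_1\sqrt s/(q\epsilon)$, which is the stated bound. ∎
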